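# A Short Proof of the Exponential Inequalities for Information Density and Conditional Information Density

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the exponential inequalities from which Hellström and Durisi (2020) derive average, PAC-Bayesian, and single-draw generalization bounds. There are four such inequalities: a linear and a quadratic one for the standard setting, and the same pair for the conditional mutual information (CMI) setting. We obtain all four from a single estimate. The quadratic inequality follows from the linear one by shifting and rescaling an integral that is never evaluated, and the CMI inequalities follow by substitution. The constants are preserved, and mutual absolute continuity is not needed. The ingredients are classical, and the simplification lies in how few of them are used.

## I. Introduction

A learning algorithm observes independent samples $\boldsymbol Z=(Z_1,\dots,Z_n)$ and returns a random hypothesis $W$. Its generalization error $\mathrm{gen}(W,\boldsymbol Z)$ is the population loss of $W$ minus its training loss. One may wish to control the mean of this error (an *average* bound), the tail of its conditional mean given $\boldsymbol Z$ (a *PAC-Bayesian* bound), or its own tail (a *single-draw* bound). The main theorem of Hellström and Durisi [1, Thm. 1] yields all three. It consists of two exponential inequalities involving the information density, with exponents that are linear and quadratic in the generalization error.

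*Prior Work:* The approach in [1] builds on Catoni [3]. It recovers the mutual information bound of Xu and Raginsky [4] and the CMI bound of Steinke and Zakynthinou [5]. The quadratic inequalities and the assumption of mutual absolute continuity were added in the correction [2]. Each of the four inequalities is first established under a product measure and then transferred to the joint distribution. For the quadratic ones, the main step is a quoted bound on the exponential moment of a squared sub-Gaussian variable [6, Thm. 2.6(IV)].

The shortest proof of that bound known to us averages the moment-generating function against a Gaussian weight and evaluates two Gaussian integrals. This is the method of mixtures, developed by Robbins [7] and by de la Peña, Lai, and Shao [8]. Kuzborskij and Szepesvári [9] and Chugg, Wang, and Ramdas [10] applied it to PAC-Bayesian bounds. The arguments in [6], [9], [10] are the closest to ours.

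It is also known that single-draw bounds require absolute continuity in only one direction; see Alquier [11, Thm. 2.7] and Rodríguez-Gálvez *et al.* [12, Thm. 13]. Liu, Fan, and Gündüz [13] recently gave simplified proofs of tail bounds in terms of maximal leakage and $\alpha$-mutual information, which we do not revisit.

*Contributions:* We prove the main theorem of [1] in two displays, using no result beyond Tonelli's theorem. The first display gives the linear inequality. The second deduces the quadratic inequality from it, without returning to the loss function or the product measure. By letting the loss depend on the sample index, we make the CMI theorem of [1, Sec. IV] a special case. The table compares the complete proofs of the four inequalities.

| | Proof in [1], [2] | Present proof |
|---|---|---|
| Changes of measure | four | one |
| Gaussian integrals evaluated | two, inside [6] | none |
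| Concentration results quoted | [6, Thm. 2.6(IV)], Hoeffding's lemma | none |
| CMI setting | separate derivation | substitution |
| Absolute continuity assumed | both directions | one direction (standard), none (CMI) |

The original proof is already short, so the gain is modest, and we do not claim a new technique. Our second display is a pared-down Gaussian mixture, and Remark 2 shows that no other mixture can replace it. As a by-product, we give a short proof of the moment bounds of order $t\ge1$ in [1], with a better constant.

## II. Preliminaries

All spaces are standard Borel, all functions are measurable, and logarithms are natural. An expectation without a subscript is taken under the joint distribution of all variables.

*Standard Setting:* The entries of $\boldsymbol Z$ are independent with distribution $P_Z$, and $W$ is drawn from $P_{W|\boldsymbol Z}$. The $i$th sample is scored by a loss $\ell_i:\mathcal W\times\mathcal Z\to\mathbb R$. Set

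$$
\xi_i(w,z)=\mathbb E_{P_Z}[\ell_i(w,Z)]-\ell_i(w,z),\qquad
\mathrm{gen}(W,\boldsymbol Z)=\frac1n\sum_{i=1}^n\xi_i(W,Z_i).
$$

The setting of [1] is the case $\ell_1=\dots=\ell_n$. For $\sigma>0$, we call the losses $\sigma$-sub-Gaussian if

$$
\mathbb E_{P_Z}\big[e^{\lambda\xi_i(w,Z)}\big]\le e^{\lambda^2\sigma^2/2}
\quad\text{for all } i,\ w\in\mathcal W,\ \lambda\in\mathbb R. \tag{1}
$$

*CMI Setting:* Let $\tilde{\boldsymbol Z}$ consist of $2n$ independent samples from $P_Z$. Let $\boldsymbol S$ be uniform on $\{0,1\}^n$ and independent of $\tilde{\boldsymbol Z}$, and write $Z_i(s)=\tilde Z_{i+sn}$. The algorithm sees only $\boldsymbol Z(\boldsymbol S)=(Z_1(S_1),\dots,Z_n(S_n))$. For a loss $\ell$, the gap between test and training loss is

$$
\widehat{\mathrm{gen}}=\frac1n\sum_{i=1}^n\Big(\ell\big(W,Z_i(1-S_i)\big)-\ell\big(W,Z_i(S_i)\big)\Big).
$$

*Information Measures:* The information density and the conditional information density are

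$$
\imath(W,\boldsymbol Z)=\log\frac{\mathrm dP_{W\boldsymbol Z}}{\mathrm d(P_WP_{\boldsymbol Z})},\qquad
\imath(W,\boldsymbol S|\tilde{\boldsymbol Z})=\log\frac{\mathrm dP_{W\tilde{\boldsymbol Z}\boldsymbol S}}{\mathrm d(P_{W|\tilde{\boldsymbol Z}}P_{\tilde{\boldsymbol Z}}P_{\boldsymbol S})}.
$$

Their means are $I(W;\boldsymbol Z)$ and $I(W;\boldsymbol S|\tilde{\boldsymbol Z})$. We abbreviate $\mathrm{gen}=\mathrm{gen}(W,\boldsymbol Z)$ and $\imath=\imath(W,\boldsymbol Z)$.

## III. Generalization Bounds for the Standard Setting

The following statement contains [1, Thm. 1]. It assumes only the absolute continuity needed to define $\imath$.

**Theorem 1.** *Let $n\ge1$. Suppose that (1) holds and that $P_{W\boldsymbol Z}\ll P_WP_{\boldsymbol Z}$. Then, for every $\lambda\in\mathbb R$,*

$$
\mathbb E\left[\exp\left(\lambda\,\mathrm{gen}-\frac{\lambda^2\sigma^2}{2n}-\imath\right)\right]\le1, \tag{2}
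$$

*and*

$$
\mathbb E\left[\exp\left(\frac{n-1}{2\sigma^2}\,\mathrm{gen}^2-\log\sqrt n-\imath\right)\right]\le1. \tag{3}
$$

*Proof:* The density $r=e^{\imath}$ is positive $P_{W\boldsymbol Z}$-almost surely, and $e^{-\imath}$ cancels it wherever it is positive. Hence, by independence and (1),

$$
\mathbb E\big[e^{\lambda\,\mathrm{gen}-\imath}\big]
=\mathbb E_{P_WP_{\boldsymbol Z}}\big[1_{\{r>0\}}\,e^{\lambda\,\mathrm{gen}}\big]
\le\mathbb E_{P_W}\left[\prod_{i=1}^n\mathbb E_{P_Z}\big[e^{\lambda\xi_i(W,Z)/n}\big]\right]
\le e^{\lambda^2\sigma^2/(2n)}.
$$

This is (2). Now put $Y=\sqrt{n-1}\,\mathrm{gen}/\sigma$. At $\lambda=u\sqrt{n-1}/\sigma$, inequality (2) reads $\mathbb E[e^{uY-u^2/2-\imath}]\le e^{-u^2/(2n)}$. Therefore

$$
\mathbb E\big[e^{Y^2/2-\imath}\big]\int_{\mathbb R}e^{-u^2/2}\,\mathrm du
=\int_{\mathbb R}\mathbb E\big[e^{uY-u^2/2-\imath}\big]\,\mathrm du
\le\int_{\mathbb R}e^{-u^2/(2n)}\,\mathrm du
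=\sqrt n\int_{\mathbb R}e^{-u^2/2}\,\mathrm du.
$$

The first equality is the shift $u\mapsto u-Y$ inside the expectation, followed by Tonelli's theorem. The last is the rescaling $u\mapsto\sqrt n\,u$. Cancelling the integral, which is finite and positive, gives (3). ∎

**Remark 1.** The proof never uses that $P_W$ is the marginal of $W$. It therefore applies to any prior $Q_W$ with $P_{W\boldsymbol Z}\ll Q_WP_{\boldsymbol Z}$, if $\imath$ is defined relative to $Q_WP_{\boldsymbol Z}$.

**Remark 2 (The weight is forced).** Both (2) and (3) are equalities when $\ell_i(w,z)=z$, $P_Z=\mathcal N(0,\sigma^2)$, and $W$ is constant. This leaves no freedom in the choice of mixture. To see this, let $n\ge2$ and define

$$
f_\lambda(x)=e^{\lambda x-\lambda^2\sigma^2/(2n)},\qquad f(x)=n^{-1/2}e^{(n-1)x^2/(2\sigma^2)}.
$$

The shift and rescaling above show that $f=\int f_\lambda\,\pi_0(\mathrm d\lambda)$ for $\pi_0=\mathcal N(0,n(n-1)/\sigma^2)$.

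Suppose that a probability distribution $\pi$ satisfies $f\le\int f_\lambda\,\pi(\mathrm d\lambda)$. Both sides have mean one under $\mathcal N(0,\sigma^2/n)$, so they agree almost everywhere. The right side is convex and finite almost everywhere, hence finite and continuous on $\mathbb R$. The two sides thus agree everywhere. Uniqueness of moment-generating functions, applied to the finite measure $e^{-\lambda^2\sigma^2/(2n)}\pi(\mathrm d\lambda)$, gives $\pi=\pi_0$.

We next derive the three types of bounds. Adding (2) at $\lambda=\pm1$ shows that $e^{|\mathrm{gen}|-\imath}$ is integrable. Since $|\mathrm{gen}|\le\imath+e^{|\mathrm{gen}|-\imath}$, the mean or conditional mean of $\mathrm{gen}$ exists whenever that of $\imath$ is finite. Bounds with an infinite right side are understood to be vacuous.

### A. Average Generalization Error Bounds

**Corollary 1** ([4], [1])**.** *Under the assumptions of Theorem 1,*

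$$
|\mathbb E[\mathrm{gen}]|\le\sqrt{\frac{2\sigma^2}{n}I(W;\boldsymbol Z)}.
$$

*Proof:* As in [1], apply Jensen's inequality to (2) and take $\lambda=n\,\mathbb E[\mathrm{gen}]/\sigma^2$. ∎

### B. PAC-Bayesian and Single-Draw Generalization Error Bounds

Let $(G,J)$ denote either of the pairs

$$
(\mathrm{gen},\ \imath)\qquad\text{or}\qquad\big(\mathbb E[\mathrm{gen}\mid\boldsymbol Z],\ D(P_{W|\boldsymbol Z}\|P_W)\big),
$$

with $G=0$ where $J=\infty$. Where $J$ is finite, the second pair is the conditional mean of the first. The integrands in (2) and (3) are convex in $(\mathrm{gen},\imath)$. By conditional Jensen's inequality, both pairs therefore satisfy (2) and (3).

**Corollary 2.** *Under the assumptions of Theorem 1, fix $\delta\in(0,1)$, $t\ge1$, and $c\ge0$, and let $m=(\mathbb E|J-c|^t)^{1/t}$. Each of the following holds with probability at least $1-\delta$:*

$$
G^2\le\frac{2\sigma^2}{n-1}\left(J+\log\frac{\sqrt n}{\delta}\right)\qquad(n\ge2), \tag{4}
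$$

$$
G^2\le\frac{2\sigma^2}{n}\left(c+\frac{m}{\delta^{1/t}}+\log\frac2\delta\right). \tag{5}
$$

*Proof:* Markov's inequality turns (3) into (4).

For (5), we condition on the bad event, a device familiar from Marton's proof of the blowing-up lemma [14]. Assume $m<\infty$. Let $B$ be the expression in parentheses in (5), let $\mathcal E$ be the event that (5) fails, and suppose that its probability $p$ is positive. With $\lambda=\sqrt{2nB}/\sigma$, we have $\lambda|G|-\lambda^2\sigma^2/(2n)\ge B$ on $\mathcal E$. Adding (2) at $\pm\lambda$, and then using Jensen's and Hölder's inequalities, we get

$$
2\ge\mathbb E\big[1_{\mathcal E}\,e^{B-J}\big]\ge p\,e^{B-\mathbb E[J\mid\mathcal E]}\ge p\,e^{B-c-m/p^{1/t}}.
$$

The last expression is strictly increasing in $p$ and equals $2$ at $p=\delta$. Hence $p\le\delta$. ∎

Inequality (4) gives the two data-dependent bounds of [1, Sec. III]. In (5), take $c=I(W;\boldsymbol Z)$ for the first pair and $c=0$ for the second. This gives the single-draw and PAC-Bayesian moment bounds of [1], with the moment term smaller by a factor of $2^{1/t}$. Those corollaries are also stated in [1] for $0<t<1$, a range that we do not treat.

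## IV. Generalization Bounds for the CMI Setting

We regard $\boldsymbol S$ as the training data and $(W,\tilde{\boldsymbol Z})$ as the hypothesis. This is the pointwise form of the standard identity $I(W;\boldsymbol S|\tilde{\boldsymbol Z})=I(W,\tilde{\boldsymbol Z};\boldsymbol S)$.

**Theorem 2.** *In the CMI setting, let $\ell$ take values in $[a,b]$, where $a<b$. For every learning algorithm and every $\lambda\in\mathbb R$,*

$$
\mathbb E\left[\exp\left(\lambda\,\widehat{\mathrm{gen}}-\frac{\lambda^2(b-a)^2}{2n}-\imath(W,\boldsymbol S|\tilde{\boldsymbol Z})\right)\right]\le1, \tag{6}
$$

*and*

$$
\mathbb E\left[\exp\left(\frac{n-1}{2(b-a)^2}\,\widehat{\mathrm{gen}}^{\,2}-\log\sqrt n-\imath(W,\boldsymbol S|\tilde{\boldsymbol Z})\right)\right]\le1. \tag{7}
$$

*Proof:* Let $V=(W,\tilde{\boldsymbol Z})$. Since $\boldsymbol S$ is uniform on $2^n$ points, $P_{V\boldsymbol S}\le2^nP_VP_{\boldsymbol S}$. Thus $\imath(V,\boldsymbol S)$ exists, and it equals $\imath(W,\boldsymbol S|\tilde{\boldsymbol Z})$ by definition. For $v=(w,\tilde{\boldsymbol z})$ and $s\in\{0,1\}$, set

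$$
\ell_i(v,s)=\ell(w,\tilde z_{i+sn})-\ell(w,\tilde z_{i+(1-s)n}).
$$

For fixed $v$, this loss takes two opposite values $\pm d$ with $|d|\le b-a$. Its mean is zero, so $\mathrm{gen}(V,\boldsymbol S)=\widehat{\mathrm{gen}}$. Its moment-generating function is $\cosh(\lambda d)$, which is at most $e^{\lambda^2d^2/2}$ because $(2k)!\ge2^kk!$. Now apply Theorem 1 to $(V,\boldsymbol S)$ with $\sigma=b-a$. ∎

In particular, Theorem 2 covers deterministic algorithms, for which the mutual absolute continuity assumed in [1] generally fails.

**Remark 3.** In [1], inequality (7) is printed without the factor $(b-a)^2$, although the corollaries drawn from it include the factor. The printed form follows from (7) when $b-a\le1$, but the factor is needed in general. For example, take $n=2$, $W$ constant, $P_Z=\mathrm{Bern}(1/2)$, and $\ell(w,z)=3z$. Then $\widehat{\mathrm{gen}}=3$ with probability $1/16$, so the expectation without the factor is at least $e^{9/2}/(16\sqrt2)>1$.

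The proofs of Corollaries 1 and 2 use only the exponential inequalities, so they carry over with $\sigma=b-a$. Since the unused samples are independent of $W$, we have $\mathbb E[\widehat{\mathrm{gen}}]=\mathbb E[\mathrm{gen}(W,\boldsymbol Z(\boldsymbol S))]$, and Corollary 1 becomes the CMI bound of [5]. Corollary 2 holds for the pairs

$$
\big(\widehat{\mathrm{gen}},\ \imath(W,\boldsymbol S|\tilde{\boldsymbol Z})\big)
\qquad\text{and}\qquad
\big(\mathbb E[\widehat{\mathrm{gen}}\mid\tilde{\boldsymbol Z},\boldsymbol S],\ D(P_{W|\tilde{\boldsymbol Z}\boldsymbol S}\|P_{W|\tilde{\boldsymbol Z}})\big).
$$

## V. Conclusion

The four exponential inequalities of [1] reduce to the linear inequality (2), which takes one change of measure to prove. Integrating it over its parameter gives the quadratic inequality, with $\sqrt n$ arising as the ratio of the widths of two bell curves. Including the supersample in the hypothesis gives the CMI pair. In any further setting, it is thus enough to verify (2), since both corollaries then follow with the same constants.
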